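\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Exponentially many within-burst synchrony changes\\ for linearly coupled elliptic bursters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Azad and Ashwin observed that two or three identical, linearly coupled Bautin-type elliptic bursters can switch once between inphase and antiphase spiking during a synchronized burst. We ask how many different patterns of inphase and antiphase spiking one burst of $n$ such cells can contain. There are $2^{n-1}$ patterns in all. For every $n\ge4$ we construct a real connectivity matrix, with signed and non-symmetric weights, that produces $2^{n-3}$ of them in every burst, to any prescribed accuracy. The network counts in binary, and each pattern is carried by a stable phase-locked state of the fast system.

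The result is proved for the full model, without noise and without imposing burst synchrony. It holds for all sufficiently small time scale ratios and an open set of initial states. The cells are isochronous, so no turning point of the spiking frequency is needed. The behaviour persists under small changes of the coupling and of the spiking frequency, uniformly in the time scale ratio.
\end{abstract}

\section{Introduction}

An elliptic burster fires trains of spikes separated by silent intervals. Each train starts after a slow passage through a subcritical Andronov--Hopf bifurcation and stops at a fold of limit cycles. When several such cells burst together, the relative phases of their spikes can change while the burst is in progress. A single burst then carries a sequence of synchrony patterns, and it is natural to ask how rich this sequence can be.

Izhikevich \cite{Izh} studied burst and spike synchronization for the Bautin normal form of an elliptic burster. Al Azad and Ashwin \cite{AA} found within-burst synchrony changes in this model. Their simulations of two and three cells, with weak noise, show one change per burst. They explain it by a turning point of the spiking frequency, in a reduced system where the slow variables of the cells are constrained to be equal. They leave open the analysis without this constraint, and they expect richer behaviour in larger networks. Related transitions were studied by Golubitsky, Josi\'c and Shiau \cite{GJS} near mode interactions, and by Park and Ermentrout \cite{PE} for slowly modulated oscillators.

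Oscillator networks are known to have exponentially many synchrony states \cite{AB,Ogr}, between which they can be moved by external inputs \cite{AB} or by switching weights \cite{GP}. Binary counting is known in Hopfield networks \cite{SO} and in externally swept systems of hysteretic switches \cite{vH}. We know of no earlier lower bound, growing with the number of cells, for the number of patterns that a network of identical bursters visits by itself within one burst.

In this article we determine the largest possible number of inphase/antiphase patterns per burst up to a factor of four. The model is that of \cite{AA}:
\begin{equation}\label{model}
\left.\begin{aligned}
\dot z_j&=(u_j+i\omega)z_j+(2+i\zeta)z_j|z_j|^2+(-1+i\gamma)z_j|z_j|^4+\kappa\sum_{k=1}^n c_{jk}z_k\\
\dot u_j&=\eta\,(a-|z_j|^2)
\end{aligned}\right\}
\end{equation}
with $z_j\in\C$ and $u_j\in\R$ for $j=1,\dots,n$. Here $0<a<1$, the time scale ratio $\eta>0$ is small, $\omega,\zeta,\gamma$ are real, and $\kappa\in\C$. The connectivity matrix $(c_{jk})$ is real with zero diagonal. In \cite{AA} it is taken to be all-to-all, whereas we are free to choose it.

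Our network has $n=m+3$ cells. Three of them form a \emph{clock}, which generates a signal that rises during each burst. The other $m$ cells express the binary digits of this signal by spiking in phase or in antiphase with cell~1. The digits are extracted by successive approximation, a classical method of analog-to-digital conversion; for conversion by neural circuits see \cite{TH}. The main difficulty lies in the clock. The slow variables tend to cancel the coupling and equalize the amplitudes, which erases the signal. We restore it by making two cells leave each burst slightly early.

Section~\ref{s:model} describes a single burster and defines the network. Section~\ref{s:result} states the result. Section~\ref{s:fast} analyses the fast system, and Section~\ref{s:slow} follows the full system from one burst to the next. Section~\ref{s:concl} discusses the limits of the construction.

\section{The model for a network of Bautin bursters}\label{s:model}

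\subsection{A single burster}

Put $F(\rho)=2\rho-\rho^2=1-(\rho-1)^2$. For an uncoupled cell, $\rho=|z|^2$ satisfies
\[
\dot\rho=2\rho\,(u+F(\rho)),\qquad \dot u=\eta(a-\rho).
\]
A prime will denote the derivative with respect to the slow time $s=\eta t$. In the limit $\eta\to0$ the cell spikes on the branch $\rho=1+\sqrt{1+u}$ until $u=-1$. It is then silent for a slow time $2/a$, because the loss of stability at $u=0$ is delayed until $u=1$ \cite{BER,Izh}. The next burst starts at $\rho_0=1+\sqrt2$ and has the profile $\varrho(s)$ given by
\begin{equation}\label{profile}
\varrho'=-\frac{\varrho-a}{2(\varrho-1)},\qquad \varrho(0)=\rho_0 .
\end{equation}
It ends at the finite slow time $T$ at which $\varrho=1$.

The signal produced by the clock will be close to $x(\varrho(s))$, where
\begin{equation}\label{ramp}
x(\rho)=\frac{\rho_0(\rho_0-1)}{\rho_0-a}\cdot\frac{\rho-a}{\rho(\rho-1)}-4 .
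\end{equation}
The second fraction equals $a/\rho+(1-a)/(\rho-1)$. Hence $x(\varrho(s))$ increases strictly from $-3$ to $+\infty$ on $[0,T)$. Given $m\ge1$, define $0=s_0<s_1<\dots<s_{2^m}=T$ by
\begin{equation}\label{times}
x(\varrho(s_p))=-1+2^{1-m}p,\qquad 1\le p\le 2^m-1 .
\end{equation}
The derivative of $x(\varrho(s))$ is bounded while $x\le1$. Therefore $s_{p+1}-s_p\ge c_a2^{-m}$ for all $p$, where $c_a>0$ depends only on $a$.

\subsection{The coupling}

Define the constants
\[
q=1-\sqrt{2-\sqrt2}\approx0.2346,\qquad \lambda=\frac{1-a}{\rho_0-a}\in(0,1),\qquad W_*=\frac{q^3(2-q)}{\lambda}.
\]
The coupling depends on three small positive numbers $\eps,\alpha,g$. Set
\[
\kappa=e^{i\alpha},\qquad \beta=\eps^{5/4},\qquad L=\frac{4\rho_0(\rho_0-1)}{W_*\,\eps^2},
\]
and define the matrix $(c_{jk})$ through the inputs $I_j=\sum_kc_{jk}z_k$:
\begin{equation}\label{coupling}
\left.\begin{aligned}
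I_1&=0,\qquad I_2=\beta z_1+\eps^2z_3,\qquad I_3=\beta z_1+2\eps(z_1-z_2),\\
I_{3+j}&=g\Big(Lz_3-(L+4)z_1-\sum_{l=1}^{j-1}2^{-l}z_{3+l}\Big),\qquad j=1,\dots,m.
\end{aligned}\right\}
\end{equation}
Cells $1,2,3$ are the clock and the others are the \emph{outputs}. We take $\zeta=\gamma=0$, but allow a perturbation:
\begin{equation}\label{pert}
\dot z_j=\big(u_j+i\omega+F(|z_j|^2)\big)z_j+\kappa I_j+e_j(t,z,u),\qquad \dot u_j=\eta(a-|z_j|^2).
\end{equation}
Write $\|z\|=\max_j|z_j|$. A perturbation has \emph{size} $\nu$ if it is locally Lipschitz and $|e_j|\le\nu\|z\|$ whenever $\|z\|\le2$. This covers small $\zeta$ and $\gamma$, small changes of $\kappa$ and of every $c_{jk}$, and small differences between the frequencies of the cells.

\section{Burst and spike synchronization for $n$ coupled bursters}\label{s:result}

A \emph{pattern} is a vector $\sigma\in\{\pm1\}^n$ with $\sigma_1=1$. The network \emph{shows $\sigma$ to accuracy $\delta$} when $|z_j/z_1-\sigma_j|\le\delta$ for all $j$. For an integer $p=\sum_{j=1}^md_j2^{m-j}$ with binary digits $d_j$, let
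\[
\sigma(p)=(1,\,1,\,1,\,2d_1-1,\,\dots,\,2d_m-1).
\]

\begin{theorem}\label{main}
Let $0<a<1$, $\omega\in\R$, $m\ge1$, $n=m+3$ and $\delta>0$. There are $\eps,\alpha,g,\nu,\eta_0>0$ such that $\sum_k|c_{jk}|\le\delta$ for all $j$ and the following holds. For each $0<\eta<\eta_0$ there is a nonempty open set $U_\eta\subset\C^n\times\R^n$ such that, for any perturbation of size $\nu$, every solution of \eqref{coupling}, \eqref{pert} starting in $U_\eta$ exists for all later times and satisfies $|u_j-u_1|\le\delta$ for all $j$. It has an infinite sequence of burst onsets $t_1<t_2<\cdots$ with $|\eta(t_{i+1}-t_i)-T-2/a|\le\delta$. For every $i$, the following hold at time $t=t_i+s/\eta$.
\begin{enumerate}
\item[(a)] The bursts are synchronized. For all $j$ we have $\big||z_j|^2-\varrho(s)\big|\le\delta$ if $\delta\le s\le T-\delta$, and $|z_j|\le\delta$ if $T+\delta\le s\le T+2/a-\delta$.
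\item[(b)] The spikes count in binary. For $p=0,1,\dots,2^m-1$, the network shows $\sigma(p)$ to accuracy $\delta$ if $s_p+\delta\le s\le s_{p+1}-\delta$.
\item[(c)] The spikes are locked. If $\delta\le s\le T-\delta$, then $z$ is within $\delta$ of a linearly stable periodic orbit $e^{i\omega t}z^*$ of the unperturbed fast system, with $u_1,\dots,u_n$ frozen at their current values.
\end{enumerate}
\end{theorem}

Thus cells $1,4,5,\dots,n$ run through \emph{all} their possible patterns in every burst, and cell $n$ changes between inphase and antiphase at least $2^{n-3}-1$ times. For $\delta\le c_a2^{-m-2}$ each interval in (b) has length at least $c_a2^{-m-1}$. This gives the following statement about the original model.

\begin{corollary}\label{cor}
Let $0<a<1$ and $n\ge4$, and let $\delta>0$ be sufficiently small. There is an open set of parameters $(\zeta,\gamma,\kappa,c_{jk})$, containing points with $\zeta=\gamma=0$, with the following property. For all sufficiently small $\eta$, an open set of solutions of \eqref{model} shows at least $2^{n-3}$ different patterns to accuracy $\delta$ in every burst. Each of these patterns lasts for a slow time of at least $c_a2^{2-n}$.
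\end{corollary}

Only $2^{n-1}$ patterns exist, so no network can improve the count by more than a factor of four. The durations also have the best possible order, since $2^{n-3}$ patterns must share a burst of slow length about $T$. The case $n=4$ shows that within-burst synchrony changes do not require the spiking frequency to depend on amplitude.

To see why a clock is needed, suppose that $\kappa$ is real. For any matrix and any pattern $\sigma$, the set
\[
z_j=\sigma_jz,\qquad u_j=u-\kappa\sum_kc_{jk}\sigma_j\sigma_k\qquad(z\in\C,\ u\in\R)
\]
is invariant under \eqref{model}. On it the slow variables cancel the coupling exactly, and the ratios $z_j/z_1$ never change. Our signal comes from a small deviation $W$ from this cancellation in cells 2 and 3. We shall see that $W$ shrinks by the factor $\lambda$ during each burst. Shortly before the end, however, the excess amplitude of cell~2 makes cell~3 stop spiking. Cell~2 then loses an input and stops as well. Their slow variables start to recover before that of cell~1, and this replenishes $W$.

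\section{The fast system}\label{s:fast}

The proof uses a small neighbourhood $\mathcal B$ of $(W_*,W_*)$ and one further small number $\tau>0$. After $a,m,\delta$ are fixed, the choices are made in the order
\begin{equation}\label{order}
\mathcal B,\quad \tau,\quad \eps,\quad \alpha,\quad g,\quad (\eta,\nu).
\end{equation}
Each is taken sufficiently small in terms of those before it, and all statements below are meant in this sense. Constants in $O(\cdot)$ may depend on earlier choices, except that those in $O(\tau)$ and $O(\tau^2)$ depend only on $a$. We use \emph{stable} to mean that all eigenvalues of the linearization have negative real part.

\subsection{Coordinates relative to the first cell}

Put $\rho=|z_1|^2$, $u=u_1$, $y_j=z_j/z_1$ and $b_j=y_{3+j}$, and let $y=(y_2,\dots,y_n)$. Define slow variables $W=(W_2,W_3)$ and $V=(V_1,\dots,V_m)$ by
\[
u_2-u=\eps^2W_2-\beta-\eps^2,\qquad u_3-u=\eps^2W_3-\beta,\qquad u_{3+j}-u=-gV_j .
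\]
Throughout this section $W$ lies in $\mathcal K=[\lambda W_*/2,\,2W_*]^2$. We also write
\[
h=\rho-1=\eps\xi,\qquad h_j=\rho|y_j|^2-1,\qquad Q_j=\frac{h_j^2-h^2}{\eps^2}\qquad(j=2,3),
\]
and
\begin{equation}\label{Phi}
\Phi(r)=F(\rho r^2)-F(\rho)=h^2-(\rho r^2-1)^2=\rho(1-r^2)(\rho r^2+\rho-2).
\end{equation}
The clock signal and the inputs to the output cells are
\[
X=L(y_3-1)-4,\qquad J_j=X-\sum_{l<j}2^{-l}b_l .
\]
Without the perturbation, the fast equations are
\begin{align}
\dot\rho&=2\rho\,(u+F(\rho)),\label{f1}\\
\dot y_2&=\big(\Phi(|y_2|)+\eps^2W_2-\beta-\eps^2\big)y_2+\kappa(\beta+\eps^2y_3),\label{f2}\\
\dot y_3&=\big(\Phi(|y_3|)+\eps^2W_3-\beta\big)y_3+\kappa\big(\beta+2\eps(1-y_2)\big),\label{f3}\\
\dot b_j&=\big(\Phi(|b_j|)-gV_j\big)b_j+g\kappa J_j.\label{f4}
\end{align}
While $\|z\|\le2$ and $y$ is bounded, the perturbation adds $O(\nu\rho)$ to \eqref{f1} and $O(\nu)$ to the other equations. The slow equations are exactly
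\begin{equation}\label{slow}
u'=a-\rho,\qquad W_j'=\frac{h-h_j}{\eps^2},\qquad V_j'=\frac{\rho(|b_j|^2-1)}{g}.
\end{equation}
The \emph{frozen system} is \eqref{f1}--\eqref{f4} with $u,W,V$ constant. It is block triangular in the order $\rho,(y_2,y_3),b_1,\dots,b_m$, so stability can be checked block by block. Its stable equilibria with $\rho>0$ correspond to periodic orbits as in Theorem~\ref{main}(c).

\subsection{Stability analysis of the locked states}

At $\rho=0$ we have $\Phi=0$, and \eqref{f2}--\eqref{f4} take the affine form $\dot y=Ay+f$. The diagonal entries of $A$ are $u_j-u$. Let $\hat A$ be obtained from $A$ by replacing the off-diagonal entries by their moduli.

\begin{lemma}[silent state]\label{silent}
Let $V\in[1,\eps^{-3/2}]^m$. Then $A$ and $\hat A$ are stable. The equilibrium $y^0=-A^{-1}f$ does not depend on $g$, and its output components satisfy $\re b^0_j<0$.
\end{lemma}

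\begin{proof}
The clock block of $\hat A$ has diagonal entries $-\beta+O(\eps^2)$, and the product of its off-diagonal entries is $2\eps^3\ll\beta^2$. The other diagonal blocks are $-gV_j$. So $\hat A$ is stable. So is $A$, because $|e^{At}|\le e^{\hat At}$ entrywise. The factor $g$ cancels from the equilibrium equations.

For $\alpha=0$ the equilibrium is real. Solving the two clock equations gives, as $\eps\to0$,
\begin{equation}\label{y0}
y_2^0-1\sim W_2\,\eps^{3/4},\qquad y_3^0-1\sim-2W_2\,\eps^{1/2}.
\end{equation}
Hence $J_1=X<0$. Since $b_j^0=J_j/V_j$ and $J_{j+1}=(1-2^{-j}/V_j)J_j$, all $b_j^0$ are negative. The inequality $\re b_j^0<0$ persists for small $\alpha$.
\end{proof}

To describe the clock during the burst, define
\[
E(\xi,Q)=\sqrt{\xi^2+Q}-\xi,\qquad D(\xi,W)=\xi^2+W_3-E(\xi,W_2).
\]
Note that $\partial_\xi D>2\xi$.

\begin{lemma}[states of the clock]\label{clock}\hfill
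\begin{enumerate}
\item[(a)] For $1+\eps/10\le\rho\le3$ and $D(\xi,W)\ge\tau/10$, equations \eqref{f2}, \eqref{f3} have a continuous family of stable equilibria with $h_j>0$, $y_j=1+O(\eps)$, $\operatorname{Im}y_j=O(\alpha)$ and
\begin{equation}\label{Q}
Q_2=W_2+O(\eps^{1/4}),\qquad Q_3=W_3-E(\xi,W_2)+O(\eps^{1/4}).
\end{equation}
At all these \emph{active} states, $X\ne0$.
\item[(b)] For $1\le\rho\le1+\eps$, the set $|y_2|,|y_3|\le\eps^{1/2}$ is forward invariant. It lies in the basin of a stable equilibrium, the \emph{collapsed} state, which depends continuously on $(\rho,W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $\alpha=0$. We look for real equilibria $y_j=(1+\eps E(\xi,Q_j)/\rho)^{1/2}$, with $Q_2,Q_3$ as unknowns. The equations become
\[
Q_2=W_2+\frac{\beta(1-y_2)}{\eps^2y_2}+\frac{y_3-y_2}{y_2},\qquad
Q_3=W_3+\frac{\beta(1-y_3)}{\eps^2y_3}+\frac{2(1-y_2)}{\eps y_3}.
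\]
In a neighbourhood of fixed size of $(W_2,\,W_3-E(\xi,W_2))$ we have $\xi^2+Q_j\ge\tau/20$. There $E$ and its $Q$-derivatives are $O(1/\xi)$, while $1-1/\rho\le\eps\xi$. The right-hand sides are therefore $W_2$ and $W_3-E(\xi,Q_2)$, with errors that are $O(\eps^{1/4})$ in the $C^1$ norm, uniformly in $\xi$. The limiting equations are triangular with unit diagonal. The implicit function theorem gives a continuous family of solutions satisfying \eqref{Q}.

In the imaginary directions the Jacobian is
\[
\begin{pmatrix}-(\beta+\eps^2y_3)/y_2&\eps^2\\ -2\eps&-(\beta+2\eps(1-y_2))/y_3\end{pmatrix}.
\]
Its diagonal entries are $-\beta+O(\eps^2)<0$. In the real directions they are further decreased by $4\rho y_j^2h_j>0$. Both matrices have negative trace and positive determinant. The family is thus stable and, by compactness, persists for small $\alpha$ with changes $O(\alpha)$.

Now let $\alpha>0$ and suppose $X=0$. Then $y_3$ is real. By \eqref{f2}, $y_2$ is a real multiple of $\kappa$, so $y_2=|y_2|e^{i\alpha}$. The imaginary part of \eqref{f3} gives $(\beta+2\eps)\sin\alpha=2\eps|y_2|\sin2\alpha$. This forces $|y_2|$ to be close to $1/2$, contradicting $y_2=1+O(\eps)$.

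(b) On this convex set the vector field is $-(y_2,y_3)+O(\eps)$ and its Jacobian is $-\mathrm{Id}+O(\eps)$. The flow maps the set into itself and contracts it.
\end{proof}

\begin{lemma}[locked outputs]\label{locked}
Let $1<\rho\le3$, $0<|X|\le2L+4$ and $|V_j|\le L$. Suppose that $h\ge\eps/10$, or that $V_j\le|X|-2$ for all $j$. Then \eqref{f4} has a stable equilibrium, continuous in $(\rho,X,V)$, with $0<|J_j|\le3L$ and
\begin{equation}\label{lock}
b_j=|b_j|\,\kappa\frac{J_j}{|J_j|},\qquad \rho^{-1/2}<|b_j|\le2,\qquad \big||b_j|-1\big|\le\frac{5gL}{h}.
\end{equation}
At this equilibrium the slow equations \eqref{slow} give
\begin{equation}\label{Vdot}
V_j'=\frac{|J_j|-V_j}{2h}+O(g)\quad\text{if }h\ge\frac{\eps}{10},\qquad\quad
0\le V_j'\le\frac{2L}{h}\quad\text{if }V_j\le|J_j| .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j$. The bounds on the earlier outputs give $|J_j-X|\le2$, and we assume $J_j\ne0$. With $r=|b_j|$ and $\psi=\arg b_j-\arg(\kappa J_j)$, equation \eqref{f4} reads
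\[
\dot r=(\Phi(r)-gV_j)r+g|J_j|\cos\psi,\qquad r\dot\psi=-g|J_j|\sin\psi .
\]
An equilibrium with $\psi=0$ satisfies
\begin{equation}\label{root}
(\rho r^2-1)^2-g|J_j|/r=h^2-gV_j .
\end{equation}
The left side has positive derivative for $r\ge\rho^{-1/2}$. It is below the right side at $r=\rho^{-1/2}$, under either hypothesis, and above it at $r=2$. So there is a unique root in this range, and the equilibrium is stable. Moreover $r\ge1$ if $V_j\le|J_j|$.

By \eqref{Phi},
\begin{equation}\label{restore}
r\,|\Phi(r)|\ge h\,|r-1|\qquad\text{whenever }\rho r^2\ge1 .
\end{equation}
The other terms in $\dot r$ total at most $5gL$, which gives the last bound in \eqref{lock}. Equation \eqref{root} also gives $V_j'=(|J_j|/r-V_j)/(\rho r^2+\rho-2)$, and \eqref{Vdot} follows. Finally,
\[
|J_{j+1}|=\big||J_j|-2^{-j}re^{i\alpha}\big|\ge2^{-j}r\sin\alpha>0. \qedhere
\]
\end{proof}

The last inequality is the reason for taking $\alpha\ne0$. When a digit changes, its input passes around the origin rather than through it. The locked state turns through half a revolution without losing stability, so no noise is needed to trigger the change.

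\subsection{Jumps of the fast system}

The next lemma keeps the outputs away from unstable locked states while the clock jumps.

\begin{lemma}\label{capture}
Let $\rho,X,V$ be functions of time with
\begin{equation}\label{cap}
1+\eps/10\le\rho\le3,\qquad \re X\le-5/2,\qquad |X|\le2L+4,\qquad |V_j|\le L .
\end{equation}
For $60gL/\eps\le w\le\eps/100$, the set
\[
H_w=\big\{b:\ \re b_j\le0\text{ and }\big||b_j|-1\big|\le w\text{ for all }j\big\}
\]
is forward invariant under \eqref{f4}, also after a sufficiently small perturbation of that equation. If $V$ is constant and $\rho,X$ converge, then every unperturbed solution in $H_w$ converges to the equilibrium of Lemma~\ref{locked}.
\end{lemma}

\begin{proof}
In $H_w$ we have $\rho|b_j|^2>1$. On $|b_j|=1\pm w$ the term $\Phi$ pushes $|b_j|$ towards $1$ with speed at least $hw\ge6gL$, by \eqref{restore}. The other terms contribute at most $5gL$. On $\re b_j=0$ we have
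\[
\re\dot b_j=g\re(\kappa J_j)\le g\,(-5/2+3\alpha L+2)\le-g/4 .
\]
So the vector field points strictly inwards.

For convergence, suppose inductively that $J_j$ converges. The angle $\chi=\arg(-\kappa J_j)$ then has a limit in $(-\pi/2,\pi/2)$. The angle $\varphi=\arg(-b_j)\in[-\pi/2,\pi/2]$ obeys $|b_j|\dot\varphi=g|J_j|\sin(\chi-\varphi)$, so it has the same limit. Then $|b_j|$ converges to the unique root of \eqref{root}.
\end{proof}

For $u>0$, the point $(0,y^0)$ is a saddle of the frozen system with the single unstable eigenvalue $2u$. Let $\Gamma$ be the branch of its unstable manifold in $\rho>0$.

\begin{lemma}[start and end of a burst]\label{jumps}
Let $W\in\mathcal B$ and $V\in[1,\eps^{-3/2}]^m$.
\begin{enumerate}
\item[(a)] If $|u-1|\le\eps$, then $\Gamma$ converges to the equilibrium with $\rho=1+\sqrt{1+u}$, active clock and locked outputs.
\item[(b)] If $u=-1$, then every frozen solution with $0<\rho<1$ converges to $(0,y^0)$.
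\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the following standard fact \cite{HPS}. Suppose that an equilibrium has one simple positive eigenvalue, and that all others have nonpositive real part. Then compact pieces of its strong unstable manifold depend continuously on the vector field and the equilibrium. The estimates below are uniform because $(u,W,V)$ ranges over a compact set.

Consider first the clock alone, with $\alpha=0$, in the invariant real subspace. By \eqref{y0}, the saddle tends to $(\rho,y_2,y_3)=(0,1,1)$ as $\eps\to0$. At $\eps=0$ its strong unstable manifold is $y_2=y_3=1$. This ends at an equilibrium that is stable within the real subspace. So for small $\eps$ the clock part of $\Gamma$ converges to the nearby equilibrium, which is the active state. That state is also stable in the imaginary directions, so the connection persists for small $\alpha$. At the active state,
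\begin{equation}\label{y3}
|y_3|-1=\frac{\eps^2Q_3}{\rho\,(1+|y_3|)(h+h_3)} .
\end{equation}
Here $\rho=\rho_0+O(\eps)$ and $Q_3$ is close to $W_*$. By the definition of $L$, the limit of $X$ along $\Gamma$ is close to $-3$.

Now include the outputs, first with $g=0$. The point $(0,y^0)$ is still an equilibrium. Along its strong unstable manifold $\arg b_j$ is constant, so $\re b_j<0$ by Lemma~\ref{silent}. Also $\rho|b_j|^2$ is a positive solution of \eqref{f1}, so $|b_j|\to1$. Hence at some finite time $b$ is in the interior of $H_{\eps/100}$, and \eqref{cap} holds from then on. The same is true for small $g>0$, since the clock does not depend on $g$. Lemma~\ref{capture} completes the proof.

(b) Here $\dot\rho=-2\rho(\rho-1)^2$, so $z_1$ decays exponentially. Since $F\le1$ and $u=-1$,
\[
\frac{d}{dt}|z_j|\le(u_j-u)|z_j|+\sum_k|c_{jk}|\,|z_k|\qquad(j\ge2).
\]
As $\hat A$ is stable, all $z_j$ decay exponentially. So do the terms $\Phi(|y_j|)=F(|z_j|^2)-F(\rho)$. Thus $y$ solves an affine equation whose matrix converges exponentially to the stable matrix $A$, and $y\to y^0$.
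\end{proof}

\section{The full system from one burst to the next}\label{s:slow}

\subsection{The return map of the clock}

By \eqref{Q}, $h_3^2$ is approximately $\eps^2D(\xi,W)$ at the active state. Cell 3 should therefore stop spiking at the zero $\xi=\xi_c(W)$ of $D(\cdot,W)$. On the diagonal this zero has the parametrization
\begin{equation}\label{param}
W_2=W_3=v^3(2-v),\qquad \xi_c=v(1-v),\qquad \xi_c^2+W_2=v^2\qquad(0<v<1),
\end{equation}
as substitution shows. Since $\partial_\xi D>0$, the function $\xi_c$ is defined and smooth near the point $(\lambda W_*,\lambda W_*)$, which corresponds to $v=q$. Its value there is approximately $0.1796$. We shall show that one burst changes $W$ approximately by the map
\[
P(W)=\lambda W+\frac{\xi_c(\lambda W)^2}{1-a}\,(1,1).
\]

\begin{lemma}\label{fixed}
The point $(W_*,W_*)$ is a fixed point of $P$, and both of its multipliers lie in $(0,1)$.
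\end{lemma}

\begin{proof}
Since $(1-a)(1-\lambda)/\lambda=\sqrt2$, the fixed point equation is $q^2(1-q)^2=\sqrt2\,q^3(2-q)$. It holds because $(1-q)^2=2-\sqrt2$ and $q(2-q)=\sqrt2-1$.

The map multiplies $W_2-W_3$ by $\lambda$, which gives one multiplier. By \eqref{param}, the derivative of $\xi_c^2$ along the diagonal is
\[
S=\frac{(1-q)(1-2q)}{q(3-2q)}\approx0.684 .
\]
The other multiplier is $(1-a+S)/(1-a+\sqrt2)\in(0,1)$.
\end{proof}

We now take $\mathcal B$ to be a small closed ball about the fixed point, in a norm for which $P(\mathcal B)\subset\operatorname{int}\mathcal B$. For $W\in\mathcal B$ we may assume that $0.17<\xi_c(\lambda W)<0.19$ and $\xi_c(\lambda W)^2+\lambda W_2<1/4$. Let $U_\eta$ be the open set on which $z_1\ne0$ and
\begin{equation}\label{U}
|u|<\eps,\quad |u^2-a\eta\log\rho-1|<\eps,\quad W\in\operatorname{int}\mathcal B,\quad V\in(1,\eps^{-3/2})^m,\quad \|y-y^0(W,V)\|<1 .
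\end{equation}
These states lie in the middle of a silent interval.

\subsection{Passage through one burst}

We need the following form of Tikhonov's theorem \cite{Tik}.

\begin{lemma}\label{track}
Let $G$ be $C^1$ and $\eta_k\to0$. Let $\mu_k\to\mu$ uniformly near $[s_-,s_+]$, with $\mu$ continuous. Suppose that
\[
\dot Y_k=G\big(Y_k,\mu_k(\eta_kt)\big)+o(1),
\]
where the error tends to zero uniformly while $Y_k$ stays in any given bounded set. Let $Y^*(s)$, $s_-\le s\le s_+$, be a continuous family of stable equilibria of $G(\cdot,\mu(s))$. Suppose that $\eta_k\bar t_k\to s_-$ and that $Y_k(\bar t_k)$ converges to a point in the basin of $Y^*(s_-)$. Then, for large $k$, the $Y_k$ are uniformly bounded on $[\bar t_k,s_+/\eta_k]$. Moreover $Y_k(s/\eta_k)\to Y^*(s)$ locally uniformly on $(s_-,s_+]$.
\end{lemma}

\begin{proof}
By continuous dependence, $Y_k$ comes as close to $Y^*(s_-)$ as we wish in a time independent of $k$. The equilibria have quadratic Lyapunov functions depending continuously on $s$. Given a small level, approximate their centres and coefficients closely by $C^1$ functions of $s$. The resulting tube of sublevel sets is forward invariant for large $k$.
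\end{proof}

While all $u_j\le2$, the set $\|z\|\le2$ is forward invariant, since $F(4)=-8$ and the coupling and perturbation are small. The slow variables are then Lipschitz in $s$, uniformly in $\eta$ and $\nu$. The steps below show that the bound $u_j\le2$ is never reached.

Fix $\mathcal B,\tau,\eps,\alpha,g$. Take any sequence of values $(\eta,\nu)\to(0,0)$, of perturbations of size $\nu$, and of solutions starting in $U_\eta$. After passing to a subsequence, the initial values of $y$ and $\eta\log\rho$ converge, and $(u,W,V)$ converges uniformly as a function of $s$. We follow the limit through one burst, taking further subsequences when needed. Let $W^0$ and $V^0$ be the limiting initial values, and put
\[
W^f=\lambda W^0,\qquad \xi_c=\xi_c(W^f).
\]

\medskip\noindent\textbf{Step 1: onset.}
Initially $\rho$ is exponentially small in $1/\eta$. While this remains so, $y$ tends to $y^0$, by Lemmas~\ref{silent} and~\ref{track} applied to the $y$-equations. In the limit $W$ and $V$ are constant, $u'=a$ and $(\eta\log\rho)'=2u$. So $u^2-a\eta\log\rho$ is constant in the limit. By \eqref{U}, this description holds until $u$ reaches a value within $\eps$ of $1$.

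Choose a small neighbourhood of the saddle $(0,y^0)$. Choose $\rho_1>0$ so small that the solutions stay in this neighbourhood while $\rho\le\rho_1$. There $\dot\rho\ge\rho$, so $\rho$ reaches $\rho_1$ after a further slow time tending to zero. Translated to this moment, the solutions converge to a frozen orbit that stays near the saddle for all negative times. That orbit lies on $\Gamma$, and so by Lemma~\ref{jumps}(a) it is in the basin of the state with active clock and locked outputs.

We define the burst onset to be the first time at which $\rho=1/2$, and from now on measure $s$ from it.

\medskip\noindent\textbf{Step 2: counting, $\xi\ge\xi_c+\tau$.}
By Lemmas~\ref{clock}(a), \ref{locked} and~\ref{track}, the solutions follow the active clock and the locked outputs as long as the hypotheses of these lemmas hold. The limit of $\rho$ solves the equation in \eqref{profile}, with initial value $\rho_0+O(\eps)$. With $\rho$ as independent variable, \eqref{slow} gives
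\[
\frac{dW_j}{d\rho}=\frac{2h}{h+h_j}\cdot\frac{Q_j}{\rho-a}.
\]
By \eqref{Q} the right side is bounded uniformly in $\eps$. For $h\ge\eps^{1/2}$ it equals $W_j/(\rho-a)+O(\eps^{1/4})$. Therefore
\begin{equation}\label{W}
W=\frac{\rho-a}{\rho_0-a}\,W^0+O(\eps^{1/4}).
\end{equation}
In particular $W$ stays in the interior of $\mathcal K$, and $W=W^f+O(\eps^{1/4})$ once $h\le\eps^{1/2}$. For larger $h$ the quantity $D$ is large. Also $D(\xi,W^f)\ge\tau/3$ for $\xi\ge\xi_c+\tau$. Hence $D(\xi,W)>\tau/10$ throughout this step.

For the outputs, \eqref{Vdot} gives $dV_j/d\rho=(V_j-|J_j|)/(\rho-a)+O(g)$. Here $|J_j|=O(1/\eps)$, because $y_3=1+O(\eps)$. Integrating as $\rho$ decreases, we get
\begin{equation}\label{V}
0\le V_j\le\frac{\rho-a}{\rho_0-a}\,\eps^{-3/2}+O(1/\eps).
\end{equation}
So all hypotheses remain valid until $\xi=\xi_c+\tau$.

\medskip\noindent\textbf{Step 3: collapse of cells 2 and 3, $|\xi-\xi_c|\le\tau$.}
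Cell 1 still follows its stable branch, by Lemma~\ref{track} applied to \eqref{f1} alone. Thus $\dot\rho\to0$ uniformly, and $\|y\|\le2$. This step lasts for a slow time of at most $\tau\eps^2/(1-a)$. By \eqref{slow}, $W$ changes by $O(\tau)$. We claim that $|y_3|\le1$ throughout, and that $|y_2|,|y_3|\le\eps^{1/2}$ at the end.

Write $y_j=r_je^{i\theta_j}$ for $j=2,3$. We compute with $\alpha=\nu=0$ and $\dot\rho=0$. Every sign condition below has a margin depending only on $\tau$ and $\eps$, so by \eqref{order} the omitted terms do not affect it. At the start, the solution is in the interior of the region
\[
\mathcal R:\qquad h_2>0,\quad |Q_2-W^f_2|\le\tau^2,\quad 1-\eps^{1/4}\le r_3\le1,\quad |\theta_2|\le\eps,\quad |\theta_3|\le\eps^{1/2}.
\]
Indeed $r_3<1$ there because $h_3^2/\eps^2=O(\tau)<\xi^2$. As long as the solution stays in $\mathcal R$, we have $W=W^f+O(\eps^{1/4})$ by \eqref{slow}. We also have $r_2=1+\eps E(\xi,Q_2)/2+O(\eps^2)$ and $|1-y_2|=O(\eps)$. Equations \eqref{f2} and \eqref{f3} then give
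\begin{align*}
r_2\dot\theta_2&=-\beta\sin\theta_2+O(\eps^{5/2}),\qquad r_3\dot\theta_3=-\beta\sin\theta_3+O(\eps^2),\\
\dot r_2&=\eps^2\big(W^f_2-Q_2+O(\eps^{1/4})\big),\\
\dot r_3&\le r_3(\eps^2W_3+h^2-h_3^2)+\beta(1-r_3)-\eps^2E(\xi,Q_2)+O(\eps^{5/2}).
\end{align*}
Since $\beta=\eps^{5/4}$ and $Q_2$ increases with $r_2$, the first three relations prevent exit through the faces for $\theta_2$, $\theta_3$ and $Q_2$. For the fourth we use
\begin{equation}\label{young}
\beta(1-r_j)\le\beta(h+|h_j|)\le\tfrac14h_j^2+O(\eps^{9/4}),
\end{equation}
and obtain
\[
\dot r_3\le\eps^2\big(D(\xi,W^f)+O(\tau^2)\big)-\tfrac12h_3^2 .
\]
At $r_3=1$ this is negative, because $h_3=\eps\xi$ and $D=O(\tau)$. So the only exit from $\mathcal R$ is through $r_3=1-\eps^{1/4}$. Once $\xi\le\xi_c-\tau/2$ we have $D(\xi,W^f)\le-\tau/10$, and hence $\dot r_3\le-\tau\eps^2/20$ in $\mathcal R$. The exit therefore occurs at the latest a bounded fast time after $\xi=\xi_c-\tau/2$. Here and below, bounded means independent of $\eta$.

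After the exit we use only moduli. For $\eps^{1/2}\le r_3\le1-\eps^{1/4}$,
\[
\dot r_3\le-r_3h_3^2+O(\eps)\le-\eps^{1/2}/4 .
\]
So $r_3$ falls to $\eps^{1/2}$ in bounded time and stays below this value. From then on,
\[
\dot r_2\le r_2\big(\eps^2(W_2+\xi^2-1)-h_2^2\big)+\beta(1-r_2)+\eps^{5/2},
\]
where $W_2+\xi^2\le1/4+O(\tau)\le1/2$. For $r_2\ge1/2$ the right side is at most $-\eps^2/8$, by \eqref{young}. For $\eps^{1/2}\le r_2\le1/2$ it is at most $-\eps^{1/2}/4$. So $r_2$ also falls to $\eps^{1/2}$ in bounded time and stays below it. This proves the claim.

Since $|y_3|\le1$, we have $\re X\le-4$ and $|X|\le2L+4$ throughout this step. By \eqref{lock}, the outputs start in the interior of $H_w$ with $w=60gL/\eps$. By Lemma~\ref{capture} they stay in $H_w$ as long as $|V_j|\le L$. In that set $|V_j'|\le180L/\eps$. Each $V_j$ therefore changes by at most
\begin{equation}\label{loss}
180\,\tau L\eps/(1-a)\le L\eps/100 ,
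\end{equation}
and the bound $|V_j|\le L$ does persist.

\medskip\noindent\textbf{Step 4: recovery, $0<\xi\le\xi_c-\tau$.}
By Lemmas~\ref{clock}(b) and~\ref{capture}, the limiting state at the start of this step is in the basin of the equilibrium with collapsed clock and locked outputs. There $|X|=L(1+O(\eps^{1/2}))$. Lemmas~\ref{locked} and~\ref{track} therefore apply for all $\xi>0$, as long as $|V_j|\le L/4$.

In the limit $W_j'=\eps^{-2}(1+O(\eps))$, and the step lasts for a slow time $(1+O(\eps))\,\eps^2(\xi_c-\tau)^2/(1-a)$. Together with Steps 2 and 3, this shows that the final value of $W$ is
\[
P(W^0)+O(\tau)+O(\eps^{1/4})\in\operatorname{int}\mathcal B .
\]

By \eqref{Vdot}, each $V_j$ is nondecreasing in this step and grows by at most $4L\eps/(1-a)=O(1/\eps)$. So $|V_j|\le L/4$ persists, and $|J_j|-V_j\ge L/2$. While $\xi$ falls from $0.15$ to $0.1$, the first formula in \eqref{Vdot} shows that $V_j$ grows by at least $L\eps/50$. With \eqref{V} and \eqref{loss}, the final value satisfies
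\[
1<L\eps/100\le V_j\le\lambda\,\eps^{-3/2}+O(1/\eps)<\eps^{-3/2}.
\]

\medskip\noindent\textbf{Step 5: silence.}
The limit of $u$ reaches $-1$ at a slow time $s_f=T+O(\eps)$. While $\rho\ge(1+a)/2$, we have $\|y\|\le3$, $u'\le-(1-a)/2$ and $\dot\rho\le2\rho(u+1+3\nu)$. Hence $\rho$ reaches $(1+a)/2$ at a slow time tending to $s_f$.

By Lemmas~\ref{jumps}(b) and~\ref{track}, $y$ remains bounded and the solutions then follow $(0,y^0)$ until, say, $u=-1/2$. As in Step 1, $W$ and $V$ are constant in the limit, $u'=a$, and $a\eta\log\rho\to u^2-1$. So $\rho$ is exponentially small, and Lemma~\ref{track} for the $y$-equations continues this description up to $u=0$. At that moment all the conditions \eqref{U} hold for all but finitely many terms of the subsequence.

\subsection{Proof of Theorem~\ref{main}}

On $\delta\le s\le T-\delta$ the solution is in Step 2. There $\rho=\varrho(s)+O(\eps)$ in the limit, so $h$ is bounded below independently of $\eps$. Combining \eqref{Q}, \eqref{y3} and \eqref{W} with \eqref{ramp} gives
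\[
X+4=\frac{W_3^0}{W_*}\,\big(x(\varrho(s))+4\big)+O(\eps^{1/4})+O(\alpha).
\]
So $X$ is as close to $x(\varrho(s))$ as we wish. By \eqref{lock}, the outputs satisfy
\[
J_1=X,\qquad b_j=(1+O(g))\,e^{i\alpha}\frac{J_j}{|J_j|},\qquad J_{j+1}=J_j-2^{-j}b_j .
\]
For real $X$ and $\alpha=g=0$ this recursion is bisection of $[-1,1]$. Its thresholds are the numbers $-1+2^{1-m}p$ in \eqref{times}. If $X$ is not a threshold and exceeds exactly $p$ of them, then $(1,1,1,b_1,\dots,b_m)=\sigma(p)$. At such a point no $J_j$ vanishes, so the result is continuous in $X\in\C$, in $\alpha$ and in the factors $1+O(g)$. On the intervals in (b), $x(\varrho(s))$ ranges over a compact set that contains no threshold. The choices \eqref{order} therefore give (b) for the limit, with $\delta/2$ as the accuracy.

Part (c) and the first half of (a) follow from Step 2, because $|y_j|=1+O(\eps)$ for the clock and $|b_j|=1+O(g)$. The second half of (a) and the spacing of the onsets follow from Steps 5 and 1. We have $|u_j-u_1|=O(\beta)$ for the clock and $|u_j-u_1|\le gL$ for the outputs. The row sums of $(|c_{jk}|)$ are at most $\max\{\beta+4\eps,\ g(2L+5)\}$.

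We have shown that every sequence of solutions starting in $U_\eta$, with $(\eta,\nu)\to(0,0)$, has a subsequence that eventually satisfies these estimates for one burst and then returns to $U_\eta$. Hence there are $\eta_0,\nu>0$ for which this holds for all $\eta<\eta_0$, all perturbations of size $\nu$ and all solutions starting in $U_\eta$; otherwise we could form a sequence of counterexamples. The class of perturbations is invariant under time translation, so the argument applies again after each return. This proves the theorem. \qed

\section{Conclusion}\label{s:concl}

The single synchrony change found in \cite{AA} can be improved to exponentially many within the same model, by choosing the connectivity matrix and a small phase shift in the coupling. For $n\ge4$ identical Bautin bursters, the largest number of inphase/antiphase patterns that can recur in every burst lies between $2^{n-3}$ and $2^{n-1}$. The mechanism relies on the differences between the slow variables, which the burst-synchrony constraint of \cite{AA} sets to zero.

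The construction has limits. The weights have both signs, are not symmetric, and span several scales. The tolerance $\nu$ and the threshold $\eta_0$ depend on $n$ and $\delta$, and we have not estimated them. The theorem concerns an open set of initial states and does not exclude other attractors. It allows only small non-isochronicity, and it does not cover additive noise, which would shorten the delay in the silent phase.

It remains open whether all $2^{n-1}$ patterns can occur in one burst, and whether exponential growth is possible with symmetric or unweighted connections.

\end{document}
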